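# Predicting Races and Patterns in Linear Time with Boundedly Many Slices and Reversal Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive monitoring searches the feasible reorderings of an observed concurrent run for one that exposes a bug. Farzan and Mathur showed that this search is finite-state when it is confined to $k$-sliced reorderings. Their monitors are exponential in the number of threads and shared objects, and they left this bottleneck open.

We show that the bottleneck is inherent to slices. When the alphabet is part of the input, prediction modulo $4$-sliced reorderings is NP-complete. We then identify a second parameter that removes it. A *site* is a pair of a thread and an object. A *$(k,s)$-reordering* is a $k$-sliced correct reordering in which every reversed pair of writes or lock acquires touches one of $s$ sites. The number of reversed pairs is unrestricted.

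Fix $k$, $s$ and a regular specification with a bounded number of states that observes a bounded number of threads. Then prediction modulo $(k,s)$-reorderings takes time $O((W+1)^s\,n)$ on a run with $n$ events and $W$ sites. If the reordering must retain every event, there is also a one-pass monitor whose memory is independent of $n$ and polynomial in the number of threads and objects. For data races, level $(0,0)$ is sync-preserving prediction, and the levels together exhaust all predictable races. The exponent $s$ is optimal up to an additive constant, for time under the strong exponential time hypothesis and for deterministic streaming space unconditionally.

## 1 Introduction

A run of a concurrent program is evidence for many other runs. Any reordering that respects each thread's order, the writer of each read and mutual exclusion can be produced by the same program. A *predictive monitor* asks whether one of these *correct reorderings* exhibits a bug. The question is NP-hard already for data races [12], so efficient predictors search only part of this space.

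Two lines of work make different choices about which part.

The first forbids *reversals*: critical sections on one lock must keep their observed order. This gives linear-time prediction of sync-preserving races and deadlocks, with an overhead polynomial in the number of threads and objects [13, 17]. Admitting reversals has been costly. One algorithm permits a bounded number of them, but it treats one pair of events at a time and assumes that the number of threads is constant [12]. Another permits reversals of a special shape and takes quadratic time [15].

The second line is due to Farzan and Mathur [8]. A *$k$-sliced reordering* splits the run into $k+1$ subsequences and concatenates them. Slices allow arbitrarily many reversals, converge to reads-from equivalence as $k$ grows, and support constant-space monitoring of every regular specification. The constant, however, is exponential in the number of threads and objects. Their paper ends by naming this dependence as a practical obstacle and suggesting generic remedies such as antichains. This leads to the question studied here:

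> *Can slices be combined with the polynomial overhead of sync-preserving prediction, in a hierarchy that still reaches every correct reordering?*

Bounding the number of slices is not enough. Prediction is NP-complete for $k=4$ (Theorem 6.1), and deterministic streaming needs exponential space for $k=2$ (Theorem 6.3). The answer becomes positive once we also bound *where* reversals occur.

Consider the run in which $t_1$ finishes before $t_2$ starts:

$$
\begin{aligned}
t_1:&\quad \mathsf{acq}(\ell_1)\ \big(\mathsf{acq}(\ell_2)\,\mathsf{rel}(\ell_2)\big)^N\ \mathsf w(z)\ \mathsf{rel}(\ell_1)\\
t_2:&\quad \mathsf{acq}(\ell_1)\ \big(\mathsf{acq}(\ell_2)\,\mathsf{rel}(\ell_2)\big)^N\ \mathsf{rel}(\ell_1)\ \mathsf w(z).
\end{aligned}
$$

The two writes race. To expose the race, $t_2$ must finish its outer critical section before $t_1$ begins, which reverses $N^2+1$ pairs of acquires. Yet two slices suffice, and every reversed pair involves one of just two *sites*, $(t_2,\ell_1)$ and $(t_2,\ell_2)$. We call such a witness a $(1,2)$-reordering. In general:

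> **$(k,s)$-reordering.** A correct reordering that consists of $k+1$ slices, and for which some set of at most $s$ sites meets every reversed pair of writes or acquires.

The sites are not supplied in advance. Any number of other threads and objects may take part, and the reordering may stop each thread early.

Our results concern regular specifications with $m$ states that observe $c$ threads. A race on two given kinds of access has $c=2$ and $m=6$. For fixed $k,s,m,c$ we prove the following.

1. **Linear time.** Prediction takes time $O((W+1)^s n)$, where $W$ is the number of sites (Theorem 5.5). Apart from $W$, the numbers of threads and objects do not enter the bound.
2. **Polynomial-size streaming.** For reorderings that retain all events, as in [8], there is a deterministic one-pass monitor using $O((TX+1)^s(T+X)^2)$ bits for $T$ threads and $X$ objects (Theorem 5.7).
3. **Nearly matching lower bounds.** Time $O(n^{s-\varepsilon})$ would refute the strong exponential time hypothesis (SETH), and $\Omega(X^s)$ bits can be necessary. If $c$ is unbounded, the problem is NP-complete even for $k=1$ and $s=0$ (Section 6).

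For races, the lowest level is exactly sync-preserving prediction. Level $(b,b)$ contains every race that can be exposed by moving $b$ writes or acquires past any number of others (Theorem 4.2).

The algorithms rest on a structural fact. The choice between keeping and reversing two critical sections is a disjunction, and a run contains unboundedly many such choices. After the $s$ sites are chosen, guessing $O((k+1)s)$ bits turns *all* of these disjunctions into Horn clauses (Lemma 5.1). A further bounded guess does the same for the specification (Lemma 5.4). Prediction then reduces to unit propagation.

**Organization.** Section 2 fixes notation. Section 3 defines the hierarchy, and Section 4 compares it with existing predictors. Section 5 gives the algorithms and Section 6 the lower bounds. Sections 7 and 8 discuss related and future work. The main hardness reduction is in the appendix.

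## 2 Preliminaries

### 2.1 Runs and correct reorderings

**Runs.** There are $T$ threads and $X$ *objects*, each a memory location or a lock. The alphabet $\Sigma$ has letters $\langle t,op(x)\rangle$, where $op\in\{\mathsf w,\mathsf r\}$ for a location and $op\in\{\mathsf{acq},\mathsf{rel}\}$ for a lock. A *run* $\sigma$ is a word of length $n\ge1$ over $\Sigma$. Its positions are *events*, ordered by $<_\sigma$. As usual, the events on each lock form a sequence of acquire–release pairs, each pair performed by one thread.

Throughout, **an acquire counts as a write and a release counts as a read**. The *writer* $\mathsf{rf}(r)$ of a read $r$ is the last write on its object before $r$. A read without a writer is an *orphan*. We repeatedly use the following fact.

**(F)** Let $f$ be a write on the object of a read $r$. If $r$ is an orphan or $\mathsf{rf}(r)<_\sigma f$, then $r<_\sigma f$.

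**Correct reorderings.** Put $\mathsf{guard}(e)=\mathsf{rf}(e)$ if $e$ is a release, and $\mathsf{guard}(e)=e$ otherwise. Let $\rho$ be a sequence of distinct events of $\sigma$. An event is *needed* if its guard occurs in $\rho$. The sequence $\rho$ is a *correct reordering* if:

- **(C1)** its projection to each thread is a prefix of that of $\sigma$;
- **(C2)** every non-orphan read in $\rho$ is preceded by its writer;
- **(C3)** if $r$ is a needed read, and $f$ is a write on its object that occurs in $\rho$ after $\mathsf{rf}(r)$ (anywhere in $\rho$, if $r$ is an orphan), then $r$ occurs in $\rho$ before $f$.

This is the standard notion [12, 16]. For locations, (C3) says that reads keep their writers. For locks, it says that critical sections do not overlap.

A correct reordering is *complete* if it contains every event. The complete ones are exactly the runs that are reads-from equivalent to $\sigma$. For them, locks and locations behave identically.

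An event is *enabled* after $\rho$ if it is the first event of its thread outside $\rho$. Two accesses to a location *conflict* if they are in different threads and at least one is a write. They form a *predictable race* if both are enabled after some correct reordering.

### 2.2 Specifications

A *specification* is a deterministic finite automaton $\mathcal A$ over $\Sigma\cup\{\#\}$ with $m$ states. It comes with a nonempty set $F$ of $c$ threads, its *focus*, such that letters of all other threads leave the state unchanged.

Let $\tau$ list the events outside $\rho$ in the order of $\sigma$. We call $\rho$ a *witness* if $\mathcal A$ accepts $\rho\,\#\,\tau$. The suffix $\tau$ lets a specification refer to enabled events.

Every regular language gives a specification if the focus is the set of all threads. The usual bugs need a much smaller focus:

- **Races.** For conflicting letters $a,a'$, check that these are the first letters of their threads after $\#$. Here $c=2$ and $m=6$.
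- **Patterns.** The pattern $\Sigma^*a_1\Sigma^*\cdots a_d\Sigma^*$ of dimension $d$ [2], checked on $\rho$, has $c\le d$ and $m\le d+2$. Order violations are the case $d=2$.
- **Deadlocks.** For a given cycle of $d$ threads and locks, check that each thread holds its lock at $\#$ and next requests the following lock. Here $c=d$ and $m=2^{O(d)}$.

Running times are for a word RAM, with threads and objects numbered consecutively and transitions of $\mathcal A$ evaluated in constant time. We write $K=k+1$.

## 3 Slices with Few Reversal Sites

A *reversal* of $\rho$ is a pair of writes on one object that both occur in $\rho$, in the order opposite to $\sigma$. The *site* of a write is the pair of its thread and its object. Let $W\le TX$ be the number of sites of writes in $\sigma$.

**Definition 3.1.** A set $\Lambda$ of sites *covers* $\rho$ if every reversal contains a write whose site is in $\Lambda$. For $k,s\ge0$, a *$(k,s)$-reordering* of $\sigma$ is a correct reordering that is a concatenation of $k+1$ possibly empty subsequences of $\sigma$ and is covered by at most $s$ sites. A *$(k,s)$-race* is a conflicting pair enabled after a $(k,s)$-reordering.

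**Proposition 3.2.** The set of $(k,s)$-reorderings is monotone in $k$ and $s$, and for $k,s\ge n$ it contains every correct reordering. For $k\ge1$ and $s\ge W$, the complete $(k,s)$-reorderings are the $k$-sliced reorderings of [8].

*Proof.* Slices may be empty, each event may form its own slice, and the set of all sites covers every reordering. ∎

It is convenient to describe slices by their cumulative unions. A *chain* is a sequence of event sets

$$\varnothing=C_0\subseteq C_1\subseteq\dots\subseteq C_K .$$

Its *slice $j$* lists $C_j\setminus C_{j-1}$ in the order of $\sigma$. We write $\rho_C$ for the concatenation of the slices and $\tau_C$ for the remaining events. The *level* of an event is the least $j$ such that it lies in $C_j$, or $K+1$ if there is none. Thus $\rho_C\tau_C$ lists the events by level and breaks ties by $<_\sigma$.

## 4 Comparison with Existing Sound Predictors

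Existing predictors restrict reversals but do not restrict slices. The next lemma relates the two. Call a write a *drop* of $\rho$ if the preceding write on its object in $\rho$ is later in $\sigma$.

**Lemma 4.1.** Cut a correct reordering $\rho$ just before each drop, and at any further positions. Sort each part by $<_\sigma$. The result is a correct reordering with the same events and the same reversals.

*Proof.* It suffices to preserve the order of four kinds of pairs:

1. consecutive events of a thread;
2. a writer and its read;
3. consecutive writes on an object;
4. a read $r$ and the first write $f$ on its object after $\mathsf{rf}(r)$ in $\rho$ (the first write on that object, if $r$ is an orphan).

Pairs lying in different parts keep their order. We check that a pair inside one part already agrees with $\sigma$. This is clear for kinds 1 and 2. In kinds 3 and 4 the second event is not first in its part, so it is not a drop. That settles kind 3. For kind 4 it gives $\mathsf{rf}(r)<_\sigma f$ unless $r$ is an orphan, and (F) gives $r<_\sigma f$. ∎

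Say that $\rho$ *displaces at most $b$ writes* if some set of at most $b$ write events meets every reversal.

**Theorem 4.2.** Let $\rho$ be a correct reordering that displaces at most $b$ writes. Then some $(b,b)$-reordering has the same events as $\rho$. If $\rho$ matches a pattern of dimension $d$, then so does some $(b+d-1,\,b)$-reordering with the same events.

*Proof.* The sites of the displaced writes cover $\rho$. We claim that $\rho$ has at most $b$ drops.

List the writes on one object in the order of $\rho$. A drop is the second member of a reversed neighbouring pair, and such a pair contains a displaced write. A maximal block of $u$ displaced writes meets at most $u+1$ neighbouring pairs. If it meets $u+1$, then it is flanked by two undisplaced writes. These are in the order of $\sigma$, so the pairs cannot all be reversed. This proves the claim.

Now apply Lemma 4.1. For a pattern, also cut just before each of the last $d-1$ events of a match. ∎

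The hierarchy therefore relates to earlier classes as follows.

**Sync-preserving races [13]** are exactly the $(0,0)$-races. A $(0,0)$-reordering is sync-preserving. Conversely, sort a sync-preserving reordering by $<_\sigma$. Condition (C3) follows from (F), because every acquire other than the last retained one on its lock has its release retained.

**Races of distance at most $b$ [12]** have a witness with at most $b$ reversals. They are $(b,b)$-races.

**Optimistic sync-reversal races [15]** have a witness in which every reversal involves an unreleased acquire. If locks are nested to depth at most $\gamma$, they are $(T\gamma,T\gamma)$-races.

**Patterns modulo trace equivalence [2]** have a complete witness without reversals. They are found at level $(d-1,0)$.

In the other direction, the race in the introduction is a $(1,2)$-race, but every witness for it must displace more than $N$ writes.

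## 5 Predictive Monitoring as Horn Satisfiability

**Overview.** We describe a chain by Boolean variables $[e\in C_j]$, with $[e\in C_0]$ false. Two things must be checked: that $\rho_C$ is a correct reordering covered by a chosen set $\Lambda$, and that it is a witness. We express each as a disjunction of boundedly many Horn formulas of linear size. An *implication* is a clause $u\Rightarrow v$, where $u$ and $v$ are variables or constants.

### 5.1 Encoding correctness

Fix a set $\Lambda$ of at most $s$ sites.

**Lanes.** The writes at each site of $\Lambda$ form a *lane*. For each object, its remaining writes form one more lane, possibly empty. A non-orphan read is assigned the lane of its writer. Writes at a single site are never reversed, by (C1). Hence *$\Lambda$ covers a correct reordering exactly when no reversal lies inside a lane.* An object is *split* if it has more than one lane.

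**Profiles.** A *profile* assigns to each object $x$ and each $j\in\{1,\dots,K\}$:

- a set $U_j(x)$ of lanes of $x$;
- a value $g_j(x)$, which is a lane of $x$ or $\bot$.

For an unsplit object with lane $\lambda$, we require $U_j(x)=\{\lambda\}$ and $g_j(x)=\lambda$. For a split object, $U_j(x)$ is meant to list the lanes that write in slice $j$, and $g_j(x)$ the lane of the write that still awaits a read after slice $j$. We omit $x$ when it is clear.

An object with $s_x\ge1$ sites in $\Lambda$ offers $2^{s_x+1}(s_x+2)\le12^{s_x}$ choices for each $j$. There are therefore at most $12^{sK}$ profiles.

**Clauses.** For a profile $P$, the formula $\Phi_{\Lambda,P}$ has the following clauses for $1\le j\le K$.

- **(H1)** $[e\in C_{j-1}]\Rightarrow[e\in C_j]$.
- **(H2)** $[e\in C_j]\Rightarrow[e'\in C_j]$, if $e'$ is the thread predecessor or the writer of $e$.
- **(H3)** $[f\in C_j]\Rightarrow[f\in C_{j-1}]$, if $f$ is a write with $\mathsf{lane}(f)\notin U_j$.
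- **(H4)** $[f\in C_j]\wedge[\mathsf{guard}(e)\in C_K]\Rightarrow[e\in C_j]$, if $f$ is a write, $e$ is an event on the same object, and one of the following holds:
  - **(a)** $e<_\sigma f$, and $e$ is an orphan read or $\mathsf{lane}(e)=\mathsf{lane}(f)$;
  - **(b)** $e<_\sigma f$, $e$ is a read in lane $g_j$, and $\mathsf{lane}(f)\in U_j$;
  - **(c)** $e<_\sigma f$, $j<K$, $e$ is a write with $\mathsf{lane}(e)\in U_{j+1}$, and $\mathsf{lane}(f)=g_j$;
  - **(d)** $\mathsf{rf}(e)=f$ and $\mathsf{lane}(f)\ne g_j$.

**Lemma 5.1.** For a chain $C$, the sequence $\rho_C$ is a correct reordering covered by $\Lambda$ if and only if $C$ satisfies $\Phi_{\Lambda,P}$ for some profile $P$.

*Proof.* Write $\rho=\rho_C$.

($\Leftarrow$) Clauses (H2) give (C1) and (C2). Let $e<_\sigma f$ be writes of one lane that both occur in $\rho$. By (a), the level of $e$ is at most that of $f$, so they are not reversed.

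It remains to prove (C3). Let $r$ and $f$ be as in (C3), and let $j$ be the level of $f$. By (H3), $\mathsf{lane}(f)\in U_j$. If $r$ is an orphan, then $r<_\sigma f$ by (F) and $r\in C_j$ by (a), so $r$ precedes $f$. Otherwise put $w=\mathsf{rf}(r)$, which precedes $f$ in $\rho$.

*Case $w<_\sigma f$.* Then $r<_\sigma f$ by (F), and $w\in C_j$. If $\mathsf{lane}(w)\ne g_j$, then (d), applied to $w$ and $r$, gives $r\in C_j$. If $\mathsf{lane}(w)=g_j$, then (b), applied to $f$ and $r$, gives $r\in C_j$. Either way $r$ precedes $f$.

*Case $f<_\sigma w$.* Then $w$ lies in an earlier slice than $f$, so $j\ge2$ and $w\in C_{j-1}$. Suppose that $\mathsf{lane}(w)=g_{j-1}$. Clause (c) at index $j-1$, with $w$ as the later write and $f$ as the earlier one, would give $f\in C_{j-1}$. This contradicts the choice of $j$. Hence $\mathsf{lane}(w)\neq g_{j-1}$, and (d) gives $r\in C_{j-1}$. Again $r$ precedes $f$.

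($\Rightarrow$) Call a write in $C_j$ *open at $j$* if it is the writer of a needed read outside $C_j$. The set $C_j$ forms a prefix of $\rho$. By (C3), an open write is the last write on its object in this prefix, so each object has at most one.

For a split object, let $g_j$ be the lane of its open write at $j$, or $\bot$ if there is none. Let $U_j$ consist of its lanes that have a write in slice $j$. Clauses (H1)–(H3) are then immediate. For (H4), assume that $f\in C_j$ and that $e$ is needed. We show that $e\in C_j$.

*(a)* If $e$ is an orphan read, it precedes $f$ by (C3). Otherwise let $w$ be $e$ if $e$ is a write, and $\mathsf{rf}(e)$ if it is a read. Then $w$ occurs in $\rho$, shares a lane with $f$, and satisfies $w<_\sigma f$. So $w$ precedes $f$ in $\rho$. If $e$ is a read, it also precedes $f$, by (C3). Thus $e\in C_j$.

For an unsplit object, (b) and (c) are instances of (a), and (d) never applies. So assume that the object is split.

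*(b)* Here $g_j\neq\bot$. Let $w_0$ be the open write at $j$. Let $f'$ be the last write of $\mathsf{lane}(f)$ in the prefix $C_j$. Then $f\le_\sigma f'$, and $f'$ lies in slice $j$ because $\mathsf{lane}(f)\in U_j$. Since $w_0$ is the last write on the object in that prefix, it also lies in slice $j$, and $f'\le_\sigma w_0$. So $e<_\sigma w_0$, and these two events share a lane. Case (a), applied to $w_0$ and $e$, gives $e\in C_j$.

*(c)* Let $w_0$ be the open write at $j$, and let $r\notin C_j$ be a needed read of it. As $f$ is in the lane of $w_0$ and does not follow it in $\rho$,

$$e<_\sigma f\le_\sigma w_0<_\sigma r .$$

Choose a write $f'$ of $\mathsf{lane}(e)$ in slice $j+1$. By (C3), $r$ precedes $f'$ in $\rho$. So $r$ lies in slice $j+1$ and $r<_\sigma f'$. Hence $e<_\sigma f'$, and (a) gives $e\in C_{j+1}$. If $e$ lay in slice $j+1$, it would be a write between $w_0$ and $r$ in $\rho$, contrary to (C3). Thus $e\in C_j$.

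*(d)* If $e\notin C_j$, then $f$ is open at $j$ and $\mathsf{lane}(f)=g_j$, which (d) excludes. ∎

As written, (H4) has quadratically many clauses.

**Lemma 5.2.** With existentially quantified auxiliary variables, $\Phi_{\Lambda,P}$ is equivalent to a Horn formula of size $O(K(s+1)n)$, which can be built within the same time bound.

*Proof.* For each event $e$, lane $\lambda$ of its object and index $j$, introduce a variable $Y(e,\lambda,j)$. Its intended meaning is that $C_j$ contains a write of $\lambda$ later than $e$ in $\sigma$. If $e^+$ is the next event on the same object, add

$$Y(e^+,\lambda,j)\Rightarrow Y(e,\lambda,j).$$

If $e^+$ is a write of $\lambda$, also add $[e^+\in C_j]\Rightarrow Y(e,\lambda,j)$.

Conditions (a)–(c) depend on $f$ only through its lane and the requirement $e<_\sigma f$. Replace their clauses by

$$Y(e,\lambda,j)\wedge[\mathsf{guard}(e)\in C_K]\Rightarrow[e\in C_j]$$

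for each qualifying $\lambda$. The new clauses force $Y$ to be true whenever its intended meaning holds, so they imply the old ones. Conversely, the intended meaning extends any old model to a new one. An object has at most $s+1$ lanes, and (d) contributes at most one clause per read and index. ∎

### 5.2 Encoding the specification

A *pointer* is an unknown $p\in\{0,\dots,n\}$. We encode it by variables $\langle p\ge i\rangle$ for $0\le i\le n+1$, where $\langle p\ge0\rangle$ is true, $\langle p\ge n+1\rangle$ is false, and $\langle p\ge i+1\rangle\Rightarrow\langle p\ge i\rangle$. For any set $Z$ of positions, the following *simple constraints* are conjunctions of implications.

| Constraint | Implications |
|---|---|
| $p\le q$ | $\langle p\ge i\rangle\Rightarrow\langle q\ge i\rangle$ for $i\le n$ |
| $p<q$ | $\langle p\ge i\rangle\Rightarrow\langle q\ge i+1\rangle$ for $i\le n$ |
| $p\notin Z$ | $\langle p\ge i\rangle\Rightarrow\langle p\ge i+1\rangle$ for $i\in Z$ |
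| no $i\in Z$ has $p<i\le q$ | $\langle q\ge i\rangle\Rightarrow\langle p\ge i\rangle$ for $i\in Z$ |
| no $i\in Z$ has $p<i<q$ | $\langle q\ge i+1\rangle\Rightarrow\langle p\ge i\rangle$ for $i\in Z$ |

Let $\sigma(p,q]$ be the factor of $\sigma$ at positions $p+1,\dots,q$. The next lemma adapts a known device: deterministic runs that start at different positions can be ranked so that each changes rank only boundedly often [4, 5].

**Lemma 5.3.** Let $\delta$ be the transition function of an $m$-state deterministic automaton, and let $\alpha,\beta$ be states. The condition

$$p\le q\quad\text{and}\quad\delta(\alpha,\sigma(p,q])=\beta$$

is a disjunction of fewer than $2^m$ systems. Each system consists of $O(m)$ simple constraints with fewer than $m$ auxiliary pointers. Membership of each position in the sets $Z$ can be computed in one pass with $O(m\log m)$ bits.

*Proof.* We define bijections $\pi_i$ from the states to the *ranks* $\{1,\dots,m\}$. Choose $\pi_0$ arbitrarily. For $i\ge1$, list the states in the order of $\pi_{i-1}$ and apply the $i$th letter to each. Keep only the first occurrence of each resulting state, then append the missing states in a fixed order. This list defines $\pi_i$.

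Let $\varphi_i(h)$ be the $\pi_i$-rank of the successor of the state with $\pi_{i-1}$-rank $h$. By construction, $\varphi_i(h)\le h$.

So the ranks of a run from position $p$ to position $q$ never increase. Let $h_0>\dots>h_z$ be the distinct ranks it takes. The run starts in $\alpha$, ends in $\beta$ and takes exactly these ranks if and only if there are pointers $p=y_0<y_1<\dots<y_z\le q$ such that:

- $\pi_p(\alpha)=h_0$ and $\pi_q(\beta)=h_z$;
- $\varphi_{y_b}(h_{b-1})=h_b$ for $1\le b\le z$;
- $\varphi_i(h_{b-1})=h_{b-1}$ whenever $y_{b-1}<i<y_b$;
- $\varphi_i(h_z)=h_z$ whenever $y_z<i\le q$.

For a fixed set of ranks, all of these are simple constraints. There are $2^m-1$ nonempty sets of ranks. Whether $i$ belongs to any of the sets $Z$ is determined by $\pi_i$ and $\varphi_i$. ∎

**Lemma 5.4.** There is a set of $2^{O(Kmc^2)}$ *plans*, depending only on $\mathcal A$ and $K$, with the following property. Each plan $\Pi$ yields a conjunction $\Psi_\Pi$ of $O(Kmc^2n)$ implications over the chain variables and $O(Kmc^2)$ pointers. Let $C$ be a chain whose sets are closed under thread predecessors. Then $\mathcal A$ accepts $\rho_C\#\tau_C$ if and only if $C$ extends to a model of some $\Psi_\Pi$.

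*Proof.* A plan first chooses a word $\theta\in F^{cK}$ in which each focus thread occurs $K$ times. Introduce pointers

$$0=p_0\le p_1\le\dots\le p_{cK}\le p_{cK+1}=n .$$

If $\theta_a$ is the $j$th occurrence of $t$, impose

$$[e\in C_j]\iff\langle p_a\ge i\rangle \tag{1}$$

for every event $e$ of $t$, where $i$ is the position of $e$.

Every chain in the statement satisfies (1) for some $\theta$ and some pointers. Indeed, for each $t\in F$ and $j$, take the position of the last event of $t$ in $C_j$, or $0$ if there is none. Sort these $cK$ numbers, breaking ties by $j$.

Call $\sigma(p_a,p_{a+1}]$ *phase $a$*. Under (1), the level of an event of $t\in F$ in phase $a$ is one more than the number of occurrences of $t$ in $\theta_1\cdots\theta_a$. Let $G_{j,a}$ be the set of focus threads that have level $j$ in phase $a$. It depends only on $\theta$.

For nonempty $G_{j,a}$, let *piece $(j,a)$* be phase $a$ restricted to the threads in $G_{j,a}$. There are at most $c(cK+1)$ pieces. Delete the events outside the focus from $\rho_C\#\tau_C$. What remains is the concatenation of the pieces in lexicographic order of $(j,a)$, with $\#$ before the first piece of level $K+1$.

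The plan next chooses the state of $\mathcal A$ at the end of each piece, with the last one accepting. This determines the state at the start of each piece. It remains to check that each piece leads from its start state to its end state. This is the condition of Lemma 5.3 for $p_a,p_{a+1}$ and the automaton that behaves like $\mathcal A$ but ignores threads outside $G_{j,a}$.

Finally, the plan chooses one of the systems of that lemma for each piece. Let $\Psi_\Pi$ consist of these systems, the pointer constraints and (1). The number of plans is at most

$$c^{cK}(m2^m)^{c(cK+1)}=2^{O(Kmc^2)}.\qquad∎$$

### 5.3 The linear-time algorithm

**Theorem 5.5.** Let $\mathcal A$ have $m$ states and a focus of $c$ threads. One can decide whether some $(k,s)$-reordering of $\sigma$ is a witness, and find one if so, in time

$$(W+1)^s\cdot2^{O((k+1)(s+mc^2))}\cdot n .$$

The same bound holds when the witness must be complete.

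*Proof.* Enumerate the at most $(W+1)^s$ sets $\Lambda$, the at most $12^{sK}$ profiles $P$, and all plans $\Pi$. Clauses (H1) and (H2) ensure that every model of $\Phi_{\Lambda,P}$ is a chain to which Lemma 5.4 applies. By Lemmas 5.1 and 5.4, a witness exists exactly when some $\Phi_{\Lambda,P}\wedge\Psi_\Pi$ is satisfiable, and any model describes one.

By Lemma 5.2, each of these is a Horn formula of size $O(K(s+mc^2)n)$. Unit propagation decides a Horn formula, and finds its least model if there is one, in time linear in its size [6]. For complete witnesses, add the unit clauses $[e\in C_K]$. ∎

Race detectors are normally expected to report every racy event. The least model makes this possible within the same bound for each pair of letters.

**Corollary 5.6.** All events that belong to a $(k,s)$-race can be listed in time $T^2X\,(W+1)^s\,2^{O((k+1)(s+1))}\,n$.

*Proof.* There are $O(T^2X)$ ordered pairs $(a,a')$ of conflicting letters. Fix one, let $t$ be the thread of $a$, and consider each formula of Theorem 5.5 for its race specification.

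If the formula is satisfiable, let $e$ be the first event of $t$ outside $C_K$ in the least model. Then $e$ is racy, and no model enables an earlier event of $t$. Report $e$, add the clause $[e\in C_K]$, and resume propagation. Every model that enables a later event of $t$ survives. Repeat until the formula becomes unsatisfiable. No variable is ever reset, so the total work is linear in the formula. ∎

### 5.4 The streaming monitor

**Theorem 5.7.** Fix an alphabet with $T$ threads and $X$ objects, and let $\mathcal A$ be as in Theorem 5.5. A deterministic one-pass monitor decides whether some *complete* $(k,s)$-reordering is a witness, using

$$(TX+1)^s\cdot2^{O((k+1)(s+mc^2))}\cdot(T+X)^2$$

bits. The same expression bounds its time per event.

*Proof.* Run one copy for each $\Lambda$, profile and plan, where $\Lambda$ now ranges over sets of at most $s$ sites of the alphabet.

Completeness makes every $[e\in C_K]$ true, so the guard premises can be deleted. Every clause is then an implication. View the implications as edges of a directed graph on the variables and the two constants. The formula is satisfiable exactly when *false* is unreachable from *true*.

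The graph can be generated as the events arrive. The edges introduced at event $i$ mention only:

- the two constants and the variables of that event;
- the chain variables of its thread predecessor and of the last write on its object;
- the $Y$-variables of the previous event on its object;
- pointer variables with index $i-1$, $i$ or $i+1$.

To generate these edges, it suffices to remember the lane of the last write on each object and the rankings of Lemma 5.3.

Thus at any time only $M=O(K(T+X+s+mc^2))$ existing vertices can receive further incident edges. The copy stores the reachability relation among these vertices, including paths through discarded vertices. This takes $M^2$ bits. A new edge is incorporated in time $O(M^2)$, and a vertex is discarded when it can receive no more edges.

At the end of the input, the copy adds $\langle p\ge n+1\rangle\Rightarrow\textit{false}$ for every pointer, and $\textit{true}\Rightarrow\langle p_{cK+1}\ge n\rangle$. It then checks reachability. The monitor accepts if some copy finds its formula satisfiable. ∎

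To detect races with complete witnesses, use the specification that $a$ is immediately followed by $a'$ among the events of their two threads. It has $c=2$ and holds whenever $a$ is immediately followed by $a'$ in the reordering. It is sound, because both events are enabled after the prefix that precedes the first of them.

## 6 Lower Bounds

In this section the alphabet is not held constant. We first show that the parameter $s$ cannot be dropped.

**Theorem 6.1.** Fix $k\ge4$. Given a run $\sigma$ without locks and two letters $a,a'$, it is NP-complete to decide whether some complete $k$-sliced reordering of $\sigma$ belongs to $\Sigma^*a\Sigma^*a'\Sigma^*$.

Unless $\mathrm P=\mathrm{NP}$, no optimization of the monitors of [8] therefore achieves worst-case time polynomial in the run and its alphabet.

For fixed parameters, the running time in Theorem 5.5 is $O(n^{s+1})$ even when $W$ is comparable to $n$. This exponent is within one of optimal.

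**Theorem 6.2.** Assume SETH. Let $s\ge2$ be an integer and $0<\varepsilon<1$. No algorithm running in time $O(n^{s-\varepsilon})$ distinguishes runs in which two given events form a $(1,s)$-race from runs in which they do not form a predictable race at all.

Both theorems follow from one construction, given in Appendix A. For space, Theorem 5.7 gives $O(X^{s+2})$ bits for two threads and fixed parameters. This exponent is within two of optimal.

**Theorem 6.3.** Let $1\le s\le N$. There is a three-state specification over two threads and $N+2$ objects for which every deterministic one-pass monitor for complete $(2,s)$-witnesses needs at least $\binom Ns$ bits. The same bound holds for all complete $2$-sliced reorderings, where $s=\lfloor N/2\rfloor$ gives $2^{\Omega(N)}$ bits.

*Proof.* Take $N$ locks and two locations $z_1,z_2$. Let $\mathcal F$ be a family of $s$-element sets of locks, and let $Q$ be any $s$-element set of locks.

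For each $S\in\mathcal F$, thread $t_1$ executes a block that acquires all locks outside $S$, writes $z_1$ and releases them. Then $t_2$ acquires the locks in $Q$, writes $z_2$ and releases them. The specification asks that the write to $z_2$ be immediately followed by a write to $z_1$.

If $Q\notin\mathcal F$, then every write to $z_1$ is made while holding a lock of $Q$. No correct reordering is a witness.

If $Q\in\mathcal F$, let $e$ be the write to $z_1$ in the block for $Q$. Use three slices:

1. the events of $t_1$ before $e$, then the acquires of $t_2$ and its write to $z_2$;
2. the event $e$, then the releases of $t_2$;
3. the rest of $t_1$.

This is a complete witness, covered by the $s$ acquire sites of $t_2$.

So distinct families must leave the monitor in distinct states when $t_1$ finishes. There are $2^{\binom Ns}$ families. ∎

The first slice above is itself a $(0,0)$-reordering that enables both writes. Hence Theorem 5.7 cannot extend to incomplete reorderings, even at level $(0,0)$. This agrees with the space lower bound for sync-preserving races [13].

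Finally, the focus must be bounded as well.

**Proposition 6.4.** There is a fixed regular property of the sequence of accessed locations for which the existence of a complete $(1,0)$-witness is NP-complete, when all threads are in the focus.

*Proof.* For membership in NP, guess the slices. For hardness, take a CNF formula. Use one thread per literal, a clock thread and one extra thread. All events are reads of five locations, so there are no reversals.

The extra thread first reads $\mathsf{go}$. For each variable, both of its literal threads read $\mathsf{lit}$ and then the clock reads $\mathsf{var}$. For each clause, the threads of its literals read $\mathsf{lit}$ and then the clock reads $\mathsf{cl}$. Last, the clock reads $\mathsf{end}$. The specification requires a prefix in

$$(\mathsf{lit}\ \mathsf{var})^*\,(\mathsf{lit}^+\,\mathsf{cl})^*\ \mathsf{end}\ \mathsf{go}.$$

A satisfying assignment gives a witness whose first slice consists of the clock and the threads of the true literals.

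Conversely, in a witness the slice boundary must fall between $\mathsf{end}$ and $\mathsf{go}$. So the first slice starts exactly one literal thread per variable. For each clause it contains an event of one of that clause's literal threads. By (C1), that thread is one of those started, so the started threads give a satisfying assignment. ∎

## 7 Related Work

Slices are due to Farzan and Mathur [8], who had earlier shown that full reads-from equivalence requires linear streaming space [7]. The separation into a correctness check and a specification check follows their construction. They encode both checks as automata over annotated runs. Encoding them as Horn formulas is what removes the exponential dependence on the alphabet here.

The use of a least fixed point that only grows as the candidate events advance comes from sync-preserving race and deadlock prediction [13, 17]. Corollary 5.6 uses that idea directly. Lemma 5.1 shows that a least solution still exists with unboundedly many reversals, once the sites and the profile are fixed. It is shown in [13] that prediction is hard even with only two critical sections. There is no conflict, because that result leaves reversals of memory writes unrestricted.

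The closest parametrization is that of Mathur, Pavlogiannis and Viswanathan [12, Theorem 2.6]. For a fixed bound on the number of reversals, they solve a promise problem for one given pair in $O(n)$ time. They assume that the number of threads, the nesting depth and a lock-dependence factor are constant. Trying all pairs gives cubic time. Corollary 5.6 treats all pairs in time linear in $n$, drops those three assumptions, and allows a larger class of witnesses. It pays a factor polynomial in the number of threads and objects.

Shi, Mathur and Pavlogiannis [15] predict optimistic sync-reversal races in quadratic time. When the number of threads and the nesting depth are bounded, Section 4 places all such races in one level of the hierarchy. Other efficient predictors include weak causal precedence [11], pattern monitors [2, 3], granular prefixes with antichains [1] and algorithms for short races [18]. We do not claim that a fixed level contains the races of [1] or [11].

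Several ingredients come from elsewhere. The rankings in Lemma 5.3 are a simple form of ideas in Colcombet's deterministic factorizations [5] and in the work of Bojańczyk and Parys [4]. Tractability of constraints closed under minimum or maximum is due to Jeavons and Cooper [10]. The grouping of variables in Theorem 6.2 follows Pătraşcu and Williams [14]. Encoding data by sets of held locks, as in Theorem 6.3, is standard in lower bounds for race prediction.

## 8 Conclusion and Future Work

Bounding slices alone leaves prediction intractable in the size of the alphabet. Bounding the reversal sites as well gives linear time with polynomial overhead, for specifications of bounded size and focus. For races, the resulting hierarchy starts at sync-preserving prediction and reaches every predictable race.

The factors that depend only on $k,s,m,c$ are large, and the algorithms have not been implemented. Whether real bugs tend to need few sites is an empirical question. On the theoretical side, this paper does not settle whether one can bound only the number of *objects* with reversals, letting arbitrarily many threads reverse their accesses, while retaining linear time and polynomial overhead.

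## References

[1] Z. Ang, A. Farzan, U. Mathur. Enhanced data race prediction through modular reasoning. arXiv:2504.10813, 2025.

[2] Z. Ang, U. Mathur. Predictive monitoring against pattern regular languages. POPL 2024.

[3] Z. Ang, U. Mathur. Predictive monitoring with strong trace prefixes. CAV 2024.

[4] M. Bojańczyk, P. Parys. XPath evaluation in linear time. *J. ACM*, 2011.

[5] T. Colcombet. A combinatorial theorem for trees. ICALP 2007.

[6] W. Dowling, J. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming*, 1984.

[7] A. Farzan, U. Mathur. Coarser equivalences for causal concurrency. POPL 2024.

[8] A. Farzan, U. Mathur. Parametrizing reads-from equivalence for predictive monitoring. arXiv:2604.06533, 2026.

[9] R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 2001.

[10] P. Jeavons, M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 1995.

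[11] D. Kini, U. Mathur, M. Viswanathan. Dynamic race prediction in linear time. PLDI 2017.

[12] U. Mathur, A. Pavlogiannis, M. Viswanathan. The complexity of dynamic data race prediction. LICS 2020.

[13] U. Mathur, A. Pavlogiannis, M. Viswanathan. Optimal prediction of synchronization-preserving races. POPL 2021.

[14] M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. SODA 2010.

[15] Z. Shi, U. Mathur, A. Pavlogiannis. Optimistic prediction of synchronization-reversal data races. ICSE 2024.

[16] Y. Smaragdakis, J. Evans, C. Sadowski, J. Yi, C. Flanagan. Sound predictive race detection in polynomial time. POPL 2012.

[17] H. C. Tunç, U. Mathur, A. Pavlogiannis, M. Viswanathan. Sound dynamic deadlock prediction in linear time. PLDI 2023.

[18] M. Zhang, M. Viswanathan. Efficient dynamic algorithms to predict short races. arXiv:2603.03141, 2026.

## A Proofs from Section 6

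**Construction.** Take a CNF formula with $\nu$ variables and $D\ge1$ nonempty clauses. Partition the variables into $s$ groups of size at most $\lceil\nu/s\rceil$. An *item* is an assignment to one group.

For each clause, build a full binary tree with one leaf for each item that satisfies the clause. If there is only one such item, use two leaves with that label.

There is a lock $\ell_p$ for each internal node $p$ and a lock $\ell_G$ for each group $G$. There are locations $z$ and $y_\bot$, a location $y_i$ for each item $i$, and a location $y_v$ for each non-root node $v$. For a root $p$, put $y_p=y_\bot$.

The run executes the following threads one after another.

1. Thread $t_0$ executes $\mathsf w(z)\ \mathsf w(y_\bot)$.
2. For each non-root node $v$, in order of depth, a thread executes $\mathsf{acq}(\ell_p)\ \mathsf w(y_v)\ \mathsf r(y_p)\ \mathsf{rel}(\ell_p)$, where $p$ is the parent of $v$.
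3. For each item $i$ of each group $G$, a thread executes $\mathsf{acq}(\ell_G)\ \mathsf w(y_i)$, then $\mathsf r(y_v)$ for every leaf $v$ labelled $i$, and then $\mathsf{rel}(\ell_G)$.
4. Thread $t_1$ reads $y_i$ for every item $i$ and then executes $\mathsf w(z)$.

Let $e_0$ and $e_1$ be the writes to $z$ by $t_0$ and $t_1$. Every $y$-location is written exactly once, before all its reads. The run has length $O(sD\,2^{\nu/s})$ and can be built in time $2^{\nu/s}\,\mathrm{poly}(\nu,D)$.

**Lemma A.1.** If $(e_0,e_1)$ is a predictable race, the formula is satisfiable. If the formula is satisfiable, $(e_0,e_1)$ is a $(1,s)$-race.

*Proof.* Let both events be enabled after a correct reordering $\rho$. All reads of $t_1$ occur in $\rho$, so every item thread has acquired its lock. In each group, at most one has not released it. *Choose* that item, or any item of the group if there is none. Every unchosen item thread has finished.

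Suppose that no chosen item satisfies some clause. Then $y_v$ is read, and hence written, in $\rho$ for every leaf $v$ of its tree. Suppose that the locations of both children of a node $p$ are written. Then both of their threads have acquired $\ell_p$. One has released it, and so has read $y_p$. Thus $y_p$ is written too. By induction $y_\bot$ is written, so $e_0$ occurs in $\rho$, a contradiction. Hence the chosen items satisfy the formula.

Conversely, choose the items of a satisfying assignment. *Mark* the leaves labelled by unchosen items, and mark an internal node when both of its children are marked. No root is marked. Call the thread of a non-root node:

- *done* if the parent is marked;
- *stalled* if the node is marked and its parent is not;
- *idle* if the node is unmarked.

Form two slices:

1. all done threads, the first two events of each stalled thread, and all unchosen item threads;
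2. the first two events of each chosen item thread, and all reads of $t_1$.

The location of every marked node is written in the first slice. Every read in that slice is of such a location, and all $y_i$ are written before the reads of $t_1$. A lock $\ell_p$ is used either by two done threads or by at most one stalled thread. On each $\ell_G$, the only unreleased acquire comes last.

So this is a correct reordering, and it enables $e_0$ and $e_1$. Every reversal involves the acquire of one of the $s$ chosen items. ∎

**Proof of Theorem 6.2.** By Lemma A.1, an $O(n^{s-\varepsilon})$ algorithm would decide CNF satisfiability in time $2^{(1-\varepsilon/s)\nu}\,\mathrm{poly}(\nu,D)$. This contradicts SETH [9], which implies that no algorithm achieves $2^{(1-\eta)\nu}\,\mathrm{poly}(\nu,D)$ for a constant $\eta>0$. ∎

**Proof of Theorem 6.1.** For membership in NP, guess the slices. For hardness, apply the construction to a 3-CNF formula with one group per variable. The run has polynomial length, and every tree has depth at most two. Let $a$ and $a'$ be the letters of $e_1$ and $e_0$.

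If $e_1$ precedes $e_0$ in a complete correct reordering, then both are enabled after the prefix that precedes $e_1$. By Lemma A.1, the formula is satisfiable.

If the formula is satisfiable, take the two slices from Lemma A.1 and append $e_1$ to the second. Add three more:

3. thread $t_0$, then the remaining events of the stalled threads at depth one;
4. the idle threads at depth one, then the remaining events of the stalled threads at depth two;
5. the idle threads at depth two, then the remaining events of the chosen item threads.

Each is a subsequence of the run. Every read follows its writer, and every stalled thread releases its lock before its idle sibling acquires it. The result is a complete correct reordering with five slices in which $e_1$ precedes $e_0$.

Finally, replace each acquire and release by a write and a read of a location that stands for the lock. This does not change the complete correct reorderings. ∎
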